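# Tight Bounds for Locally Private Data Sharing with a Common Estimate and Random Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassily, Donahue, Sen, Zhao and Ziani study $n$ players who average locally privatized data, with privacy costs that scale as the $\alpha$-th power of the coalition size. We determine how far their guarantees improve when the average is replaced by the best aggregation rule. We consider one-round rules without payments that are fixed in advance, can verify privacy levels, and give all members the same output. Each report is lost independently with a probability $\delta$ bounded away from 1, and a member can imitate a loss by staying silent.

We find the optimal social cost, up to constants, under full centralization, partial decentralization and full decentralization, for all $\alpha\in[-1,1]$ and all such $\delta$. At $\delta=0$ the conclusion reached for the plain average reverses. Letting players choose their privacy levels adds only a constant factor at the best equilibrium, while voluntary participation costs a polynomial factor for every $\alpha\in(0,1)$. With dropouts, the choice of level has a price that no such rule avoids. For standard local privacy ($\alpha=0$), the best equilibrium cost per player is $\Theta(\sqrt{\delta+1/n})$. For $\alpha<0$ and fixed $\delta>0$ it is $\Theta(n^{2\alpha/3}/\log^{1/3}n)$, and we identify the leading constant for Laplace reports and identical costs.

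## 1 Introduction

Members of a data cooperative all benefit from an accurate statistic, but each pays alone for the privacy she gives up. How much data gets shared therefore depends on who joins, who sets the noise, and what the cooperative does with the reports.

Bassily et al. [2026] study the first two factors when the reports are simply averaged. They show that letting players choose their privacy levels can be polynomially inefficient, whereas letting them choose only whether to join loses a constant factor.

The third factor raises new questions. A cooperative could ask only some members for data. It could also withhold its estimate when too few members contribute. Do the reported inefficiencies survive such designs? And do such designs survive the dropouts that are routine in federated systems, where a missing report may be an accident?

We answer both questions with matching upper and lower bounds. The table gives orders of social cost when all members receive one common output. Decentralized entries refer to the best equilibrium.

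| Mechanism | Plain average, $\delta=0$ [Bassily et al.] | Best rule (this paper) |
|---|---|---|
| Fully centralized | $\min\{n,n^{2(1+\alpha)/3}\}$ | $n^{(1+\alpha)/2}$ |
| Partially decentralized | $\min\{n,n^{2(1+\alpha)/3}\}$ | $n^{(1+\alpha)/2}$ if $\alpha\le0$; $\min\{n,n^{1/2+\alpha}\}$ if $\alpha\ge0$ |
| Fully decentralized, $\delta=O(1/n)$ | $\min\{n,n^{(4+2\alpha)/3}\}$ | same as the row above |
| Fully decentralized, fixed $\delta>0$ | not studied | $n^{1+2\alpha/3}/\log^{1/3}n$ if $\alpha<0$; $n$ if $\alpha\ge0$ |

**Summary of contributions.**

- Section 3 extends the model to arbitrary local randomizers, arbitrary common-output rules and dropouts.
- Section 4 finds the optimal centralized cost. It is polynomially below the earlier benchmark for every $\alpha\in(-1,1)$.
- Section 5 contains the main result: the optimal fully decentralized cost as a function of $\delta$, including logarithmic factors. The lower bound covers all rules and all mixed equilibria of the model.
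- Section 6 treats two intermediate mechanisms: assigned privacy levels and, for fixed $\delta$, a mediator who sends secret invitations.
- Section 7 compares the mechanisms and locates the dropout rate at which the choice of privacy level starts to matter.

### 1.1 Related work

**Estimation as a public good.** The closest work is Bassily et al. [2026], whose cost model we adopt. Chessa et al. [2015] improve equilibria by imposing a minimum precision. Gast et al. [2020] compare linear unbiased estimators at equilibrium. Roussillon et al. [2022] show that generalized least squares can be inconsistent with strategic sources. Karimireddy et al. [2022] and Chen et al. [2023] deter free-riding by giving different agents different outputs.

**Heterogeneous local privacy.** The minimax error $\Theta(\min\{1,1/\sum_i\epsilon_i^2\})$ for given levels $\epsilon_i\le1$ is due to Fallah et al. [2022], building on Duchi et al. [2013]. Lemma 1 is a Bayesian version of it. The benefit of concentrating privacy loss on a few players is an instance of the nonconcavity observed by Radner and Stiglitz [1984].

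**Pivotal players and collective sanctions.** Threshold provision and group penalties go back to Palfrey and Rosenthal [1984] and Holmström [1982], and punishment on tail events to Mirrlees [1999]. Noise is known to limit how many players can be pivotal [Mailath and Postlewaite, 1990; Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000]. Sugaya and Wolitzky [2026] give information-theoretic limits on cooperation under player-level noise, including cooperation enforced by collective sanctions. Our lower bound follows this line and uses the entropy proof of the level-1 inequality by Impagliazzo et al. [2014]. Secret recommendations as an incentive device appear in Rahman [2012].

**What is new here.** To our knowledge, these are the first tight bounds for this game over all common-output rules. The general pivotality bounds do not give the rates, because here the estimate is both the product and the only available sanction. Its expected error limits the incentives, and the incentives in turn limit the error.

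## 2 Differential Privacy Preliminaries

**Local randomizers.** A randomizer $Q$ on $[0,1]$ is *$\epsilon$-locally private* if $Q(O\mid x)\le e^\epsilon Q(O\mid x')$ for all inputs $x,x'$ and events $O$. The Laplace report $Y=x+\mathrm{Lap}(1/\epsilon)$ is an example.

**Decoding a Laplace report.** Define
$$\psi(Y)=\begin{cases}-1/\epsilon,&Y<0,\\ Y,&0\le Y\le1,\\ 1+1/\epsilon,&Y>1.\end{cases}$$
The Laplace tails are memoryless, so $\psi$ replaces each tail by its conditional mean. Thus $\mathbb E[\psi(Y)\mid x]=x$. Since $\psi$ takes values in an interval of length $1+2/\epsilon$,
$$\operatorname{Var}\psi(Y)\le(1/\epsilon+1/2)^2.\tag{1}$$

## 3 Model

**Players.** Player $i\in[n]$ holds $x_i$, drawn independently from an unknown $\mathcal D\in\mathcal P$ with mean $\mu$. Here $\mathcal P$ is the set of distributions on $[0,1]$ with a known variance $\sigma^2\in(0,1/4)$. Her cost parameter is $c_i\in[c_{\min},c_{\max}]$, where $c_{\min}>0$.

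**Coalitions and dropouts.** Each member of the coalition $S$ has a level $\epsilon_i\ge0$. If $\epsilon_i=0$ she is *silent*. Otherwise she sends one report through an $\epsilon_i$-locally private randomizer specified by the designer. We set $\epsilon_i=0$ for outsiders.

Each report is lost with probability $\delta$, independently of everything else. The *status* $Z_i$ is "out" if $i\notin S$, is $\epsilon_i$ if her report arrives, and is $0$ otherwise. Thus the levels of delivered reports are verifiable, but silence and loss look the same.

**Aggregation rules.** A rule maps the statuses and delivered reports to an estimate $\hat\mu$ or to a refusal. Members learn only this common output. The rule is fixed in advance. It may be randomized, biased or non-anonymous, and it may depend on all parameters other than $\mathcal D$.

**Burden and social cost.** The loss is $(\hat\mu-\mu)^2$ after a release. After a refusal it is $\sigma^2$, the error of using one's own data point. Members can also discard a poor estimate, so their *accuracy cost* is
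$$A_{\mathcal D}(z)=\min\{\sigma^2,\ \mathbb E[\text{loss}\mid Z=z]\}.$$

**Definition 1.** A member's burden is $A_{\mathcal D}(Z)+c_i|S|^\alpha\epsilon_i$, and an outsider's is $\sigma^2$. The social cost $\mathsf{SC}$ is the supremum over $\mathcal D\in\mathcal P$ of the expected total burden.

As in Bassily et al., $\alpha\in[-1,1]$ is exogenous and $|S|$ counts all members. Here that includes the silent ones.

**Example 1.** Let $\alpha=0$ and let $\delta$ be small. Ask $m$ players to report at a small constant level, and release an estimate only if all $m$ reports arrive. While $m\delta\le1/2$, each of them is usually pivotal and prefers to report. Statistical error, failed rounds and privacy together cost $O(1/m+m\delta+m/n)$ per player. The best $m$ gives $O(\sqrt{\delta+1/n})$. Theorem 2 shows that no rule does better.

### 3.1 Levels of Decentralization

The designer always chooses the randomizers and the rule. We consider the infimum of $\mathsf{SC}$ under three mechanisms.

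- **Full centralization** ($\mathsf{OPT}_c$). The designer chooses $S$ and all levels.
- **Partial decentralization** ($\mathsf{OPT}_p$). The designer assigns each player a level. Each player joins at that level or stays out.
- **Full decentralization** ($\mathsf{OPT}_d$). Each player chooses whether to join and at which level.

In the last two, play must be a Nash equilibrium, possibly mixed, for every $\mathcal D\in\mathcal P$. The Nash-stable outcomes of Bassily et al. are included: take $\delta=0$, average the Laplace reports, and refuse if a member is silent.

**Notation.** Put
$$\theta=n^\alpha,\qquad \gamma=\min\{1,1/\theta\},\qquad q=1-\delta,\qquad L=\ln n.$$
Throughout, $n$ is large and $\delta\in[0,\delta_0]$ may depend on $n$, where $\delta_0<1$ is fixed. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,\sigma,c_{\min},c_{\max},\delta_0$ and on any quantity declared fixed.

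### 3.2 Two Building Blocks

The first building block limits accuracy at given levels.

**Lemma 1.** *There are a prior $\Pi$ on $\mathcal P$ and a constant $J\ge1/\sigma^2$, depending only on $\sigma$, such that every rule satisfies*
$$F(z):=\mathbb E_{\mathcal D\sim\Pi}A_{\mathcal D}(z)\ \ge\ \frac1{J+\sum_iI(z_i)},$$
*where $I(\mathrm{out})=0$ and $I(\epsilon)=J\min\{\epsilon^2,1\}$. For Laplace reports one may take $I(\epsilon)=\min\{\epsilon^2,J\}$.*

We write $V=\mathbb EF(Z)$. Our lower bounds use the equilibrium conditions only after averaging over $\Pi$, so they also apply to Bayesian players with this prior.

The second building block underlies all our constructions.

**Definition 2 (Quorum rule).** Fix a committee of $m$ players, a level $\epsilon$, integers $t,j$ and a probability $\rho$. A report is *valid* if it is a delivered Laplace report of level $\epsilon$ from a committee member.

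1. If fewer than $t$ reports are valid, refuse.
2. Otherwise, if at least $j$ committee members have no valid report, refuse with probability $\rho$.
3. If there was no refusal, release the average of $\psi$ over $t$ valid reports chosen at random.

## 4 What Can Full Centralization Achieve?

**Theorem 1.** *For every $\alpha\in[-1,1]$, $\mathsf{OPT}_c\asymp n^{(1+\alpha)/2}$.*

*Proof sketch.* Privacy cost is linear in $\epsilon_i$, while information is quadratic until it saturates. It is therefore best to let $m$ members report at a constant level and keep the rest silent. The cost $n/m+m\theta$ is smallest at $m=\sqrt{n/\theta}$. ∎

Data sharing can thus have sublinear social cost for all $\alpha<1$. With the plain average this requires $\alpha<1/2$.

## 5 What Can Full Decentralization Achieve?

### 5.1 The Optimal Cost at Each Dropout Rate

A member reports only if her silence would make the common estimate worse. Silence looks like an accident, so the same sanction also falls on honest play. The next lemma quantifies this using
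$$\Phi(u)=(1+u)\ln(1+u)-u.$$

**Lemma 2.** *Every fully decentralized equilibrium with $\mathsf{SC}\le n/(2J)$ satisfies*
$$\delta\,\Phi(\theta\gamma/V)\ \lesssim\ \gamma^2\,V\ln(1/V).$$

*Proof sketch.* Reweight the law of the statuses by $F/V$. The new law has relative entropy at most $\ln(1/V)$. A member has a reason to report only if the reweighting changes the law of her own status. Statuses are independent, so these changes all draw on the same entropy budget. Lemma 1 determines how much reporting the budget must support. ∎

Up to constants, this is the only obstacle beyond voluntary participation.

**Theorem 2.** *Uniformly over $\delta\in[0,\delta_0]$:*

*(i) For $\alpha\in[0,1]$,*
$$\mathsf{OPT}_d\asymp n\min\big\{1,\ n^\alpha\sqrt{\delta+1/n}\big\}.$$

*(ii) For $\alpha\in[-1,0)$, $\mathsf{OPT}_d\asymp n^{(1+\alpha)/2}+n\Lambda$, where $\Lambda=0$ at $\delta=0$ and*
$$\Lambda=\begin{cases}\big(\delta\theta\,\ln(e\theta L/\delta)/L\big)^{1/2},&0<\delta\le\theta L,\\[2pt] (\delta\theta^2/L)^{1/3},&\delta\ge\theta L.\end{cases}$$

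*The upper bounds are attained by pure equilibria with Laplace reports.*

*Proof sketch.* For the lower bounds, solve Lemma 2 for $V$ and add the participation constraint. For the upper bounds, use a quorum rule. When $\alpha\ge0$, unanimity of a committee suffices. When $\alpha<0$, we place the threshold $j$ in the upper tail of the number of dropouts. There a refusal is rare relative to the chance that a given member is pivotal. ∎

At a fixed $\delta>0$, the cost per player can vanish exactly when $\alpha<0$. Under standard local privacy, no population size pushes it below order $\sqrt\delta$.

### 5.2 The Leading Constant for Laplace Reports

**Theorem 3.** *Fix $\delta\in(0,1)$ and $\alpha\in[-1,0)$, and restrict the designer to Laplace reports. Let*
$$\ell=\tfrac23|\alpha|\ln n,\qquad W(c)=\frac32\left(\frac{c^2\,\delta\,n^{2\alpha}}{(1-\delta)^2\,\ell}\right)^{1/3}.$$
*Then*
$$(1-o(1))\,nW(c_{\min})\ \le\ \mathsf{OPT}_d\ \le\ (1+o(1))\,nW(c_{\max}).$$
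*The upper bound uses an anonymous rule under which all players report at one level.*

*Proof sketch.* Split the error into its statistical floor $v$ and an excess $g$. To first order, only the excess provides incentives, and the entropy budget gives a lower bound on $vg^2$. Subject to that bound, $v+g$ is smallest at $g=2v$. ∎

With identical costs the two bounds agree. In the matching construction, asymptotically two thirds of the social cost comes from refusing to release an estimate that could have been computed.

## 6 Between the Extremes: What Do Assigned Levels and Mediation Achieve?

**Theorem 4.** *For $\alpha\le0$, $\mathsf{OPT}_p\asymp n^{(1+\alpha)/2}$. For $\alpha\ge0$, $\mathsf{OPT}_p\asymp\min\{n,n^{1/2+\alpha}\}$.*

*Proof sketch.* A member whose privacy cost exceeds $\sigma^2$ leaves. For $\alpha>0$ this caps levels at $O(1/\theta)$ and rules out the concentration used in Theorem 1. ∎

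**Remark 1.** The common output is essential to Theorem 2. If the rule may deny the estimate to individual members, full decentralization attains $O(\mathsf{OPT}_p)$ for every $\delta\le\delta_0$ (Appendix E.1).

Independence of the players' choices matters too. A *mediator* draws a secret state and privately recommends an action to each player. The rule may depend on the state, but its output is still common. Following each recommendation must be optimal for every $\mathcal D$, so play is a correlated equilibrium. Let $\mathsf{OPT}_m$ be the optimal cost.

**Theorem 5.** *For fixed $\delta\in(0,1)$,*
$$\mathsf{OPT}_m\asymp\begin{cases}n^{3/4+\alpha/2}L^{-1/4},&-1\le\alpha<-1/2,\\ n^{1+\alpha},&-1/2\le\alpha\le0,\\ n,&0\le\alpha\le1.\end{cases}$$
*At $\alpha=0$, $\mathsf{OPT}_m\asymp\mathsf{OPT}_d$ uniformly over $\delta\in[0,\delta_0]$.*

*Proof sketch.* The mediator usually invites a small random committee and imposes no sanction. Occasionally it invites a large pool and enforces a quorum. These audits are rare, but a player who is invited assigns them probability at least one half. The lower bound applies the incentive budget within each state. ∎

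For fixed $\delta>0$ and $\alpha<0$, mediation gains a polynomial factor over every Nash equilibrium. It remains polynomially worse than centralization.

## 7 Comparing the Mechanisms

Define the prices of stability $\mathsf{PoS}_p=\mathsf{OPT}_p/\mathsf{OPT}_c$ and $\mathsf{PoS}_d=\mathsf{OPT}_d/\mathsf{OPT}_c$.

**Theorem 6.**

1. *$\mathsf{PoS}_p\asymp1$ for $\alpha\le0$, and $\mathsf{PoS}_p\asymp n^{\min\{\alpha,1-\alpha\}/2}$ for $\alpha\ge0$.*
2. *If $\delta=O(1/n)$, then $\mathsf{PoS}_d\asymp\mathsf{PoS}_p$. For $\alpha\in(-1,1/2)$ the converse also holds.*
3. *For fixed $\delta\in(0,1)$, $\mathsf{PoS}_d\asymp n^{1/2+\alpha/6}L^{-1/3}$ if $\alpha<0$, and $\mathsf{PoS}_d\asymp n^{(1-\alpha)/2}$ if $\alpha\ge0$.*

The constant price of stability that Bassily et al. prove for partial decentralization is measured against the plain average. Against the best rule, no partially decentralized mechanism has a constant price when $0<\alpha<1$, and the loss reaches $n^{1/4}$. The further loss from choosing one's own level is a constant factor unless reports are lost at a rate above order $1/n$.

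## 8 Conclusion and Future Work

Optimizing the rule separates two obstacles to private data sharing. Voluntary participation limits how much privacy one member can be asked to give up. Dropouts, combined with a common output, limit how many members can be persuaded to contribute.

**Future work.** Our constructions require commitment to refusals, and they can also have bad equilibria in which everyone is silent. We do not address equilibrium selection or multi-round protocols. Nor do we cover players who evaluate each action by its own worst-case data distribution. The leading constant for general randomizers is also open.

## References

- N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Economic Theory*, 2000.
- R. Bassily, K. Donahue, D. Sen, A. Zhao and J. Ziani. Data sharing with endogenous choices over differential privacy levels. arXiv:2602.09357, 2026.
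- Y. Chen, X. Zhu and K. Kandasamy. Mechanism design for collaborative normal mean estimation. arXiv:2306.06351, 2023.
- M. Chessa, J. Grossklags and P. Loiseau. A game-theoretic study on non-monetary incentives in data analytics projects with privacy implications. arXiv:1505.02414, 2015.
- J. Duchi, M. Jordan and M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.
- A. Fallah, A. Makhdoumi, A. Malekian and A. Ozdaglar. Optimal and differentially private data acquisition: central and local mechanisms. arXiv:2201.03968, 2022.
- D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? *J. Economic Theory*, 1998.
- N. Gast, S. Ioannidis, P. Loiseau and B. Roussillon. Linear regression from strategic data sources. *ACM TEAC*, 2020.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
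- B. Holmström. Moral hazard in teams. *Bell J. Economics*, 1982.
- R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.
- S. P. Karimireddy, W. Guo and M. Jordan. Mechanisms that incentivize data sharing in federated learning. Preprint, 2022.
- G. Mailath and A. Postlewaite. Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 1990.
- J. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Review of Economic Studies*, 1999.
- T. Palfrey and H. Rosenthal. Participation and the provision of discrete public goods. *J. Public Economics*, 1984.
- R. Radner and J. Stiglitz. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*, 1984.
- D. Rahman. But who will monitor the monitor? *American Economic Review*, 2012.
- B. Roussillon, N. Gast, P. Loiseau and P. Mertikopoulos. Asymptotic degradation of linear regression estimates with strategic data sources. arXiv:2106.14636, 2022 version.
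- T. Sugaya and A. Wolitzky. Repeated games with many players. Manuscript, 2026.
- A. Zubkov and A. Serov. A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838, 2012.

## A Auxiliary Results with Proofs

### A.1 The entropy budget

The function $\Phi$ is nonnegative and convex on $[-1,\infty)$ and increasing on $[0,\infty)$. Taylor's formula gives
$$\Phi(u)=u^2\int_0^1\frac{1-s}{1+su}\,ds.$$
We use the following facts.

- **(Φ1)** $\Phi(u)/u^2$ is decreasing, with value $1$ at $-1$ and $1/2$ at $0$. Together with convexity, this gives $b^2\Phi(u)\le\Phi(bu)\le b\Phi(u)$ for $u\ge0$ and $b\in[0,1]$.
- **(Φ2)** By Jensen's inequality, $\Phi(u)\ge u^2/(2+2u/3)$. In particular $\Phi(u)\ge\min\{u,u^2\}/3$ for $u\ge0$.
- **(Φ3)** $\Phi(u)\asymp u^2$ on $[0,1]$, and $\Phi(u)\asymp u\ln(eu)$ on $[1,\infty)$.

**Lemma 3** (after Impagliazzo et al.). *Suppose actions are chosen independently. Let $G(Z)\in[0,1]$ have mean $g>0$, and put $u_i(z)=\mathbb E\,G(z,Z_{-i})/g-1$. Then*
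$$\sum_i\mathbb E\Big[\mathbf 1_{\epsilon_i>0}\big(\delta\,\Phi(u_i(0))+q\,\Phi(u_i(\epsilon_i))\big)\Big]\le\ln(1/g).$$

*Proof.* Let $P=\bigotimes_iP_i$ be the law of $Z$, and let $\nu=(G/g)P$. Its marginals are $\nu_i=(1+u_i)P_i$. Since $\mathbb Eu_i(Z_i)=0$, we have $\mathrm{KL}(\nu_i\|P_i)=\mathbb E\Phi(u_i(Z_i))$. Moreover,
$$\sum_i\mathrm{KL}(\nu_i\|P_i)=\mathrm{KL}(\nu\|P)-\mathrm{KL}\Big(\nu\,\Big\|\bigotimes_i\nu_i\Big)\le\mathbb E_\nu\ln(G/g)\le\ln(1/g).$$
Given $\epsilon_i>0$, the status is $0$ with probability $\delta$ and $\epsilon_i$ with probability $q$. Dropping the remaining nonnegative terms proves the claim. ∎

We also use Bessel's inequality: for independent $Z_i$ and bounded $G$,
$$\sum_i\operatorname{Var}\mathbb E[G\mid Z_i]\le\operatorname{Var}G.$$

### A.2 Quorum rules

Let $X\sim\mathrm{Bin}(m,\delta)$, and put
$$\lambda=\delta m,\qquad v=\frac{(1/\epsilon+1/2)^2}{t},\qquad \mathrm{Piv}=q\Pr[\mathrm{Bin}(m-1,\delta)=j-1].$$

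**Lemma 4.** *Consider a quorum rule with $\lambda<j\le m-t+1$. Suppose everyone joins, the committee reports at level $\epsilon$, and the others are silent. For every $\mathcal D$:*

*(a) $\Pr[X\ge j]\le\lambda\,\mathrm{Piv}/(j-\lambda)$.*

*(b) The expected accuracy cost is at most $v+\sigma^2\rho\Pr[X\ge j]+\sigma^2\Pr[X>m-t]$. If $t=\lceil(1-\eta)qm\rceil$ for a fixed $\eta\in(0,1)$, the last term is $O(1/m)$.*

*(c) If $v\le\sigma^2$, a committee member who goes silent or changes level raises the expected accuracy cost by at least $\rho\,\mathrm{Piv}\,(\sigma^2-v)$. The profile is a fully decentralized equilibrium if*
$$\rho\,\mathrm{Piv}\,(\sigma^2-v)\ge c_{\max}\theta\epsilon.\tag{2}$$

*When $\rho=0$, parts (b) and (c) need no condition on $j$.*

*Proof.* (a) Summing the covariances of $\mathbf 1_{X\ge j}$ with the $m$ loss indicators gives
$$\mathbb E[(X-\lambda)\mathbf 1_{X\ge j}]=\lambda\,\mathrm{Piv}.$$
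The left side is at least $(j-\lambda)\Pr[X\ge j]$.

(b) Every release averages exactly $t$ reports. By (1), all releases have the same mean squared error $v_{\mathcal D}\le v$. Refusals contribute the other two terms. The last claim is Chebyshev's inequality.

(c) With $x$ valid reports missing, the accuracy cost is $v_{\mathcal D}+(\sigma^2-v_{\mathcal D})h(x)$, where $h(x)$ is the refusal probability. The function $h$ is nondecreasing, and $h(j)-h(j-1)\ge\rho$. The deviation adds one missing report with probability $q$, which gives the stated increase. It saves at most $c_{\max}\theta\epsilon$ in privacy cost.

Reports from outside the committee are ignored. Leaving is never better than silence, since accuracy costs are at most $\sigma^2$. ∎

### A.3 Binomial tails

Zubkov and Serov [2012] prove that for $\delta\in(0,1)$ and integers $\lambda\le j<m$,
$$\Pr[X\ge j]\ge\Pr\big[\mathcal N(0,1)\ge\sqrt{2H}\big],\qquad H=j\ln\frac j\lambda+(m-j)\ln\frac{m-j}{qm}.\tag{3}$$
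With $s=j/\lambda-1$, we have $H=\lambda\Phi(s)+qm\,\Phi(-\delta s/q)$ and $\delta s/q\le1$. By (Φ1), the second term is at most $\lambda\delta s^2/q\le\lambda\min\{s,s^2\}/q$. Then (Φ2) gives
$$H\le4\lambda\Phi(s)/q.\tag{4}$$

Now fix $\delta$ and let $j=\lceil\lambda+z\sqrt{m\delta q}\rceil$, where $z\to\infty$ and $z=o(\sqrt m)$. Since $\Phi(u)\sim u^2/2$ near $0$, we get $H\sim z^2/2$. Hence
$$\Pr[X\ge j]\ge e^{-(1+o(1))z^2/2}.\tag{5}$$

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Let $r=\min\{\sigma,1/2-\sigma\}/2$, and let $U$ have density $r^{-1}\cos^2(\pi u/2r)$ on $[-r,r]$. Its Fisher information for location is $J=\pi^2/r^2\ge1/\sigma^2$.

For $|\tau|\le r$, let $\mathcal D_\tau$ be the law of
$$\tfrac12+\tau+U\pm\sqrt{\sigma^2-\operatorname{Var}U},$$
with an independent fair sign. Then $\mathcal D_\tau\in\mathcal P$, and its mean is $1/2+\tau$. The prior $\Pi$ draws $\tau$ from the law of $U$.

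Write $p(x-\tau)$ for the density of $\mathcal D_\tau$. By data processing, a data point has Fisher information at most $J$, and so does any report. Cauchy–Schwarz gives $\|p'\|_1\le\sqrt J$.

Consider a report $Y$ of level $\epsilon\le1$ and an event $O$, and put $h(x)=Q(O\mid x)$. Since $\int p'=0$,
$$\Big|\frac{d}{d\tau}\Pr_\tau[Y\in O]\Big|\le\tfrac12\|p'\|_1(\sup h-\inf h)\le\tfrac12\sqrt J(e^\epsilon-1)\Pr_\tau[Y\in O].$$
The score is therefore at most $\sqrt J\epsilon$ in absolute value, and the information is at most $J\epsilon^2$. For a Laplace report of any level, the log-density is $\epsilon$-Lipschitz in $\tau$, so the information is at most $\epsilon^2$. In both cases the delivered reports carry total information at most $\sum_iI(z_i)$.

We apply the van Trees inequality [Gill and Levit, 1995]. It assumes an absolutely continuous prior that vanishes at the ends of its interval and has information $J$, and likelihoods that are absolutely continuous in $\tau$ with information at most $\mathcal I$. It states that every estimator has Bayes squared error at least $1/(J+\mathcal I)$.

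Project the rule's estimate onto $[1/2-r,1/2+r]$, and replace a refusal by $1/2$. The resulting squared error is at most the original loss. It is also at most $4r^2\le\sigma^2$. Its expectation under $\mathcal D_\tau$ is thus at most $A_{\mathcal D_\tau}(z)$, and the lemma follows. ∎

### B.2 Consequences used in the lower bounds

Since $F\le\sigma^2$,
$$\mathsf{SC}\ge nV+\mathbb E\sum_{i\in S}c_i|S|^\alpha\epsilon_i.\tag{6}$$
Lemma 1 also gives $F\ge1/(J(n+1))$, so $\ln(1/V)\lesssim L$.

All our claimed lower bounds are $O(n)$, so in proving them we may assume $\mathsf{SC}\le n/(2J)$. Then $V\le1/(2J)$. Since outsiders pay $\sigma^2\ge1/J$, we also have $\mathbb E|S|\ge n/2$. Lemma 1 and Jensen's inequality give
$$\sum_i\mathbb E\min\{\epsilon_i^2,1\}\ge\frac1{2JV}.\tag{7}$$

**The price of a level.** Without a mediator, actions are independent. Player $i$ then pays $\kappa_i=c_i\,\mathbb E[|S|^\alpha\mid i\in S]$ per unit of level. For $\alpha\le0$, we have $\kappa_i\ge c_{\min}\theta$. For $\alpha>0$, the inequality $(|S|/n)^\alpha\ge|S|/n$ gives $\kappa_i\ge c_{\min}\theta/2$.

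**Participation.** Under partial or full decentralization, the option of leaving forces $\kappa_i\epsilon_i\le\sigma^2$ almost surely. Put $e_i=\min\{\epsilon_i,\gamma\}$. Then $\min\{\epsilon_i,1\}\lesssim e_i$, so (7) gives
$$\sum_i\mathbb Ee_i^2\gtrsim1/V.\tag{8}$$
Since $\epsilon_i\ge e_i^2/\gamma$, (6) yields $\mathsf{SC}\gtrsim nV+\theta/(\gamma V)$. Therefore
$$\mathsf{OPT}_p,\ \mathsf{OPT}_d\ \gtrsim\ \min\big\{n,\sqrt{n\theta/\gamma}\big\}.\tag{9}$$

## C Proof for Section 4

**Proof of Theorem 1.** By (6), (7) and $\epsilon_i\ge\min\{\epsilon_i^2,1\}$,
$$\mathsf{SC}\gtrsim nV+\theta/V\gtrsim\sqrt{n\theta}.$$
For the upper bound, include everyone and use a quorum rule with $m=\lceil\sqrt{n/\theta}\rceil\le n$, $\epsilon=1$, $t=\lceil qm/2\rceil$ and $\rho=0$. Lemma 4(b) gives $\mathsf{SC}\lesssim n/m+m\theta\lesssim\sqrt{n\theta}$. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 2

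Let $f_i(z)=\mathbb EF(z,Z_{-i})$ and $u_i=f_i/V-1$. Reporting at level $\epsilon_i$ costs $qf_i(\epsilon_i)+\delta f_i(0)+\kappa_i\epsilon_i$, while silence costs $f_i(0)$. Almost surely on $\{\epsilon_i>0\}$, therefore,
$$\kappa_i\epsilon_i\le q\big(f_i(0)-f_i(\epsilon_i)\big).\tag{10}$$

Put $y_i=\kappa_i\epsilon_i/(2V)$. By (10), either $u_i(0)\ge y_i$ or $u_i(\epsilon_i)\le-y_i$. By (Φ1), $\Phi(-u)\ge\Phi(u)$ for $u\in[0,1]$. So in either case
$$\delta\Phi(u_i(0))+q\Phi(u_i(\epsilon_i))\ge\delta q\,\Phi(y_i).$$
Since $\kappa_i\gtrsim\theta$ and $\epsilon_i\ge e_i$, (Φ1) also gives $\Phi(y_i)\gtrsim(e_i/\gamma)^2\,\Phi(\theta\gamma/V)$. Apply Lemma 3 with $G=F$, and then (8):
$$\ln(1/V)\ \gtrsim\ \frac{\delta\,\Phi(\theta\gamma/V)}{\gamma^2}\sum_i\mathbb Ee_i^2\ \gtrsim\ \frac{\delta\,\Phi(\theta\gamma/V)}{\gamma^2V}.\qquad∎$$

### D.2 Proof of Theorem 2(i)

**Lower bound.** Here $\gamma=1/\theta$. Lemma 2 and (Φ3) give
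$$\delta V^{-1}\ln(1/V)\lesssim\theta^{-2}V\ln(1/V),$$
so $V\gtrsim\theta\sqrt\delta$. Combine this with (6) and (9).

**Upper bound.** Let $V_0=\theta\sqrt{\delta+1/n}$. Always refusing makes universal silence an equilibrium of cost $n\sigma^2$. We may therefore assume that $V_0$ is below a small constant.

Let $a=\min\{1,\sigma^2/(4c_{\max})\}$, and use the quorum rule with
$$m=t=\lceil\theta^2/V_0\rceil,\qquad\epsilon=a/\theta,\qquad j=1,\qquad\rho=1.$$
Since $\theta^2/V_0=V_0/(\delta+1/n)$, we have $m\le\lceil nV_0\rceil\le n$ and $\lambda\le V_0+\delta\le2V_0$. Thus $\mathrm{Piv}=q^m\ge1-\lambda\ge1/2$. Also $v=O(V_0)$, so $v\le\sigma^2/2$ and (2) holds.

The accuracy cost is $O(v+\lambda)=O(V_0)$. The total privacy cost is $O(m)=O(nV_0)$. ∎

### D.3 Proof of Theorem 2(ii)

Here $\gamma=1$. For $\delta>0$, let $\Lambda_*$ be the unique root of
$$\delta\Phi(\theta/\Lambda_*)=\Lambda_*L,$$
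and set $\Lambda_*=0$ at $\delta=0$. With $u=\theta/\Lambda_*$, the equation reads $u\Phi(u)=T$, where $T=\theta L/\delta$. By (Φ3), $u\asymp T^{1/3}$ for $T\le1$ and $u\asymp\sqrt{T/\ln(eT)}$ for $T\ge1$. Hence $\Lambda_*\asymp\Lambda$. By (Φ1), $\Lambda_*\le\theta^{2/3}$.

**Lower bound.** Lemma 2 gives $\delta\Phi(\theta/V)\le CVL$ for a constant $C\ge1$. If $V<\Lambda_*/C$, the left side would be at least $\Lambda_*L>CVL$. So $V\ge\Lambda_*/C$. Combine this with (6) and (9).

**Upper bound.** Let $V_0=\Lambda_*+\sqrt{\theta/n}$, so that $1/n\le V_0\le2\theta^{2/3}$. Put $b=(1-\delta_0)|\alpha|/300$ and $y=b\theta/V_0$. Use the quorum rule with
$$m=\lceil1/V_0\rceil,\qquad\epsilon=1,\qquad t=\lceil qm/2\rceil,\qquad j=\lfloor\lambda(1+y)\rfloor+1.$$
Since $\lambda\le2\delta/V_0$ and $\delta\Phi(\theta/V_0)\le V_0L$, (Φ1) gives
$$\lambda\Phi(y)\le2bL.\tag{11}$$
By (Φ2), $\lambda y=O(L+\sqrt{mL})=o(m)$. Thus $\lambda<j\le m-t+1$ and $j<m$.

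*Claim: $\mathrm{Piv}\ge p:=2c_{\max}\theta/\sigma^2$.*

If $j=1$, then $\lambda<1$ and $\mathrm{Piv}=q^m\ge e^{-1/q}$, while $p\to0$.

If $j\ge2$, then $\lambda(1+y)\ge1$, and $s=j/\lambda-1$ satisfies $s\le y+1/\lambda$. There are two cases.

- If $\lambda y\ge1/2$, then $s\le3y$. By (Φ1) and (11), $\lambda\Phi(s)\le18bL$.
- Otherwise $\lambda>1/2$ and $\lambda s\le3/2$. Then $\lambda\Phi(s)\le(\lambda s)^2/(2\lambda)\le9/4$.

In both cases (4) gives $H\le|\alpha|L/4$ for large $n$. By (3), $\Pr[X\ge j]\ge\theta^{1/4+o(1)}$. Since $y\gtrsim\theta^{1/3}$, Lemma 4(a) gives
$$\mathrm{Piv}\ge y\Pr[X\ge j]\ge\theta^{7/12+o(1)}\ge p.$$
This proves the claim.

Set $\rho=p/\mathrm{Piv}$. Since $v=O(V_0)\to0$, (2) holds. By Lemma 4(a), $\rho\Pr[X\ge j]\le p/y=O(V_0)$. Lemma 4(b) now gives
$$\mathsf{SC}\lesssim nV_0+m\theta\lesssim nV_0,$$
where the last step uses $V_0^2\ge\theta/n$. ∎

### D.4 Proof of Theorem 3

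Fix $\eta\in(0,1)$. In both directions we let $n\to\infty$ and then $\eta\to0$.

**Lower bound.** Write $c=c_{\min}$, and consider an equilibrium with $\mathsf{SC}\le nW(c)$. By (6) and Appendix D.3, $V\asymp W(c)$. Hence $\ln(1/V)\sim\ell$ and $V\ell\to0$.

*Step 1: separate the floor from the excess.* Use $I(\epsilon)=\min\{\epsilon^2,J\}$, and put
$$\mathcal I=\sum_iI(Z_i),\qquad v=\frac1{J+\mathbb E\mathcal I},\qquad B=\min\{F,v\},\qquad G=F-B+\eta V.$$
By Lemma 1 and Jensen's inequality, $v\le V$. Independence gives $\operatorname{Var}\mathcal I\le J\,\mathbb E\mathcal I\le J/v$. By Lemma 1 and convexity of $1/x$,
$$B\ge v-v^2(\mathcal I-\mathbb E\mathcal I)_+,\qquad\text{so}\qquad\mathbb EB\ge v\big(1-\sqrt{Jv}\big).$$
Thus $G\in[0,1]$, and $g=\mathbb EG$ satisfies
$$g\ge\eta V,\qquad\ln(1/g)\sim\ell,\qquad v+g\le(1+\eta+o(1))V.\tag{12}$$

*Step 2: discard a few players.* Let $u_i$ be as in Lemma 3 for $G$. Call $i$ *regular* if $u_i(0)\le\eta$. By Lemma 3, the probabilities $\Pr[\epsilon_i>0]$ of the other players sum to at most $\ln(1/g)/(\delta\Phi(\eta))=O(\ell)$. Each report has $I\le J$. With $N=\sum_{i\text{ regular}}\mathbb E\epsilon_i^2$, it follows that
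$$1/v\le qN+O(\ell).\tag{13}$$

*Step 3: bound the incentives.* Let $b_i(z)=\mathbb EB(z,Z_{-i})-\mathbb EB$. On $\{\epsilon_i>0\}$, (10) gives
$$c\theta\epsilon_i\le q\,|b_i(0)-b_i(\epsilon_i)|+qg\,\big(u_i(0)-u_i(\epsilon_i)\big)_+.$$
We bound the expected squares of the two terms on this event, summed over regular players. Cauchy–Schwarz gives, for all real $x$ and $y$,
$$q^2(x-y)^2\le\frac q\delta\,(\delta x^2+qy^2).$$

For the first term, this inequality and Bessel's inequality bound the sum by $(q/\delta)\operatorname{Var}B\le(q/\delta)v^2$.

Where the second term is nonzero, both values of $u_i$ are at most $\eta$. Then (Φ2) gives $u_i^2\le2(1+\eta)\Phi(u_i)$ at both. Lemma 3 bounds the sum by $(q/\delta)\,2(1+\eta)g^2\ln(1/g)$.

Minkowski's inequality now yields
$$c\theta\sqrt N\le\sqrt{q/\delta}\,\Big(v+g\sqrt{2(1+\eta)\ln(1/g)}\Big).$$

*Step 4: combine.* The summand $v\le g/\eta$ is negligible, and $v\ell\to0$. Together with (13), this gives
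$$vg^2\ge(1-o(1))\,\frac{c^2\delta\theta^2}{2(1+\eta)q^2\ell}.$$
By the AM–GM inequality,
$$v+g\ge3(vg^2/4)^{1/3}\ge(1-o(1))(1+\eta)^{-1/3}\,W(c).$$
Equations (12) and (6) complete the lower bound.

**Upper bound.** Write $c=c_{\max}$, and put
$$w=W(c)/3,\qquad R=2w/\sigma^2,\qquad z=\sqrt{2(1-\eta)\ell}.$$
Use the quorum rule with $m=n$, $t=\lceil(1-\eta)qn\rceil$, $j=\lceil\lambda+z\sqrt{n\delta q}\rceil$ and
$$\rho=\frac R{\Pr[X\ge j]},\qquad\epsilon=\frac{2(1-\eta)wz}{c\theta}\sqrt{\frac q{n\delta}}.$$
For large $n$ we have $j\le n-t+1$. Since $R=e^{-(1+o(1))\ell}$, (5) shows that $\rho\le1$.

The definition of $w$ gives $\epsilon^2=(1-\eta)^3/(nqw)$, which tends to $0$. The variance bound in Lemma 4 is therefore $v\le(1+o(1))(1-\eta)^{-4}w$. By Lemma 4(a),
$$\rho\,\mathrm{Piv}\,(\sigma^2-v)\ \ge\ Rz\sqrt{\frac q{n\delta}}\,(1-\eta)\sigma^2\ =\ c\theta\epsilon,$$
so (2) holds. The accuracy cost is at most $v+2w+O(1/n)$. Both $1/n$ and the privacy cost $c\theta\epsilon$ are $o(w)$. Letting $\eta\to0$ gives $(3+o(1))w$ per player. ∎

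## E Proofs for Section 6

### E.1 Proof of Theorem 4 and Remark 1

The lower bound is (9). For $\alpha\ge1/2$, always refusing gives the upper bound.

For $\alpha<1/2$, put $V_0=\sqrt{\theta/(n\gamma)}$, which tends to $0$, and let $a=\min\{1,(1-\delta_0)\sigma^2/(2c_{\max})\}$. Use the quorum rule with
$$m=\lceil1/(\gamma^2V_0)\rceil\le n,\qquad\epsilon=a\gamma,\qquad t=\lceil qm/2\rceil,\qquad\rho=0.$$
Assign level $\epsilon$ to the committee and level $0$ to everyone else. The accuracy cost is $O(V_0)$. Each privacy cost is at most $\sigma^2/2$, since $\theta\gamma\le1$. So nobody leaves, and
$$\mathsf{SC}\lesssim nV_0+m\theta\gamma\lesssim\sqrt{n\theta/\gamma}.$$

For Remark 1, also deny the estimate, with probability $\theta\gamma$, to each committee member who has no valid report. Reporting then lowers her accuracy cost by at least $q\theta\gamma(\sigma^2-o(1))\ge c_{\max}\theta\epsilon$. The profile is thus a fully decentralized equilibrium. The denials add $O(m\theta\gamma)$ to the social cost. ∎

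### E.2 Proof of Theorem 5

**Lower bound.** Let $\omega$ be the mediator's state, including all recommendations. Given $\omega$, the statuses are independent. Define $f_i$ and $V_\omega$ as before, conditionally on $\omega$, so that $V=\mathbb EV_\omega$. For each sender put
$$p_i=q\big(f_i(0)-f_i(\epsilon_i)\big)=f_i(0)-V_\omega,$$
and put $p_i=0$ for other players. Every member has $|S|^\alpha\ge\min\{\theta,1\}=\theta\gamma$. Obedience therefore gives $\mathbb E[p_i\mid\epsilon_i]\ge c_{\min}\theta\gamma\epsilon_i$.

We bound $\sum_ip_i^2$ in two ways. First, $\operatorname{Var}(f_i(Z_i)\mid\omega)=\delta p_i^2/q$, so Bessel's inequality gives
$$\delta\sum_ip_i^2\le\operatorname{Var}(F\mid\omega)\le V_\omega.$$
Second, each sender has $u_i(0)=p_i/V_\omega\le1/\delta$. For fixed $\delta$, (Φ2) and Lemma 3 give
$$\sum_ip_i^2\lesssim V_\omega^2\ln(1/V_\omega)\lesssim V_\omega^2L.$$

Let $d_i=\min\{\epsilon_i,1\}$ and $N=\mathbb E\sum_id_i^2$. Multiplying the obedience constraints by $d_i$ and summing gives $\theta\gamma N\lesssim\mathbb E\sum_id_ip_i$. By Cauchy–Schwarz, the right side is at most $\sqrt{NV/\delta}$. Since $\sum_id_i^2\le n$, it is also $O(\sqrt{nL}\,V)$ for fixed $\delta$. By (7), $N\gtrsim1/V$, so
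$$V\gtrsim\theta\gamma\sqrt\delta\qquad\text{and, for fixed }\delta,\qquad V\gtrsim(\theta\gamma)^{1/2}(nL)^{-1/4}.$$
These give the three lower bounds.

At $\alpha=0$, the first inequality is uniform in $\delta$, and (6)–(7) also give $\mathsf{SC}\gtrsim nV+1/V\gtrsim\sqrt n$. Since $\mathsf{OPT}_m\le\mathsf{OPT}_d$, the last claim of the theorem follows from Theorem 2(i).

**Upper bound.** For $\alpha\ge0$, always refuse. For $\alpha<0$, fix a pool of $M$ players and a number $z$ as follows.

- If $\alpha\ge-1/2$, take $M=\lfloor a/\theta^2\rfloor$ and $z=1$, for a small constant $a\in(0,1]$.
- If $\alpha<-1/2$, take $M=n$ and $z=\sqrt{\beta L}$, where $\beta=-\alpha-1/2$.

Let $m=\lceil(z\sqrt M/\theta)^{1/2}\rceil$, which is $o(M)$. Put
$$j=\lceil\delta M+z\sqrt{M\delta q}\rceil,\qquad R=\frac{4c_{\max}\theta}{\sigma^2z}\sqrt{\frac{\delta M}q},\qquad\rho=\frac R{\Pr[\mathrm{Bin}(M,\delta)\ge j]}.$$
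We check that $\rho\le1$. In the first case, the denominator tends to $\Pr[\mathcal N(0,1)\ge1]$, while $R=O(\sqrt a)$. In the second, the denominator is at least $n^{-\beta/2-o(1)}$ by (5), while $R=O(n^{-\beta})$.

Everyone is told to join. Invited players are told to report at level $1$, and the rest to stay silent.

- With probability $m/M$, the mediator holds an *audit*. It invites the whole pool and uses the quorum rule with $t=\lceil qM/2\rceil$ and the above $j$ and $\rho$.
- Otherwise it invites a uniformly random $m$-subset of the pool and uses the quorum rule with $t=\lceil qm/2\rceil$ and $\rho=0$.

An invited player assigns probability at least $1/2$ to an audit. By Lemma 4(a) and (c), deviating raises her expected accuracy cost by at least
$$\frac12\cdot Rz\sqrt{\frac q{\delta M}}\cdot\frac{\sigma^2}2=c_{\max}\theta.$$
Uninvited reports are ignored, and leaving is never better than silence. Every recommendation is therefore followed.

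By Lemma 4(b), the accuracy cost is $O(1/m+Rm/M)=O(1/m)$. At most $2m$ players report in expectation, at total privacy cost $O(m\theta)=O(n/m)$. Hence $\mathsf{SC}=O(n/m)$, which is the claimed bound in both cases. ∎

## F Proof for Section 7

**Proof of Theorem 6.** Parts 1 and 3 follow by dividing the bounds of Theorems 4 and 2 by that of Theorem 1. For $\alpha\ge0$, part 2 follows by comparing Theorem 2(i) with Theorem 4.

For $\alpha<0$, note that $\Lambda$ is increasing in $\delta$. At $\delta=K/n$ with $K>0$ fixed,
$$\Lambda^2=\big(K(1+\alpha)+o(1)\big)\,\theta/n.$$
Thus $n\Lambda=O(\sqrt{n\theta})$ whenever $\delta=O(1/n)$. If $\alpha>-1$ and $n\delta$ is unbounded, the same formula applies for every $K$ along a subsequence. Then $n\Lambda/\sqrt{n\theta}$ is unbounded, which proves the converse. ∎
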